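# The generalized independent set problem on random graphs: Size of linear and semidefinite formulations at every edge density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large an exact linear or semidefinite formulation of the Generalized Independent Set Problem must be on a random graph. Each pair of vertices independently forms a non-removable edge, a removable edge or no edge. The formulation may depend arbitrarily on the graph, but not on the revenues and costs. For all values of the two edge probabilities, we find the logarithm of the minimum size up to an absolute constant factor, with high probability. The answer is the same for linear and semidefinite programs.

Without removable edges, this gives the full evolution of the stable set polytope of G(n,p). The logarithm of the size has order ln n for np ≤ 1, order ln n + (np−1)³n for 1 < np ≤ 2, and order ln n + ln²(np)/ln(1/(1−p)) for np > 2. In particular, every fixed average degree above one forces size 2^{Θ(n)}. We also prove integrality gaps for smaller relaxations.

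*Keywords:* Combinatorial optimization; Generalized independent set; Extended formulations; Semidefinite programming; Random graphs

## 1. Introduction

An instance of the Generalized Independent Set Problem (GISP) consists of a graph G = (V,E) whose edges are divided into a non-removable part E₁ and a removable part E₂. Vertices carry revenues and removable edges carry costs. We must select a set of vertices that spans no edge of E₁, paying for every edge of E₂ that it spans, so as to maximize revenue minus cost. When E₂ is empty, this is the maximum weight independent set problem.

The problem originates in the work of Hochbaum and Pathria (1997) on forest harvesting. Colombi, Mansini, and Savelsbergh (2017) began its polyhedral study. They derived families of facet-inducing inequalities and tested them on randomly generated graphs with different fractions of removable edges, partly to learn what makes an instance difficult. Their work raises a question about all possible inequalities and auxiliary variables at once: how large is the smallest exact formulation of a random instance, and how does this depend on the densities of the two kinds of edges?

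For specially constructed n-vertex graphs, the stable set polytope requires linear formulations of size 2^{Ω(√n)} (Fiorini, Massar, Pokutta, Tiwary, & de Wolf, 2015) and even 2^{Ω(n/log n)} (Göös, Jain, & Watson, 2018). Lee, Raghavendra, and Steurer (2015) proved the semidefinite bound 2^{Ω(n^{1/13})}. Exponential semidefinite bounds have recently been obtained for matchings (OpenAI, 2026), for constraint satisfaction problems (Kothari & Lin, 2026), and by a general method based on bounded independence (arXiv:2612.35578).

The closest work on random graphs is that of Braun, Fiorini, and Pokutta (2016). They proved superpolynomial lower bounds for linear formulations of the stable set polytope of G(n,p), for p ranging from (log n)^{6+δ}/n to o(1/log n). Their upper and lower bounds are essentially a square apart in the exponent. For example, when p = n^{−a} with a < 1/4, their lower bound is exp(Ω(√(n^a log n))).

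In this paper, we close that gap, cover all densities, and treat semidefinite formulations and removable edges as well. In the example above, the correct size is exp(Θ(n^a log² n)). At fixed average degree, the size is polynomial up to degree one and 2^{Θ(n)} above it. We also resolve the transition between the two. Removable edges obey a simple rule: a random instance is as hard to formulate as the hardest random graph whose density lies between those of E₁ and E.

The lower bound has three steps. First, we show that a small relaxation containing a well-spread family of k-sets has value Ω(k) on a typical random set of vertices. Second, we apply this to random graphs of large average degree. Third, we show that just above the threshold np = 1, the stable set polytope already has a face that is the stable set polytope of a smaller random graph of large average degree.

Several ingredients have earlier sources. Comparing a semidefinite factorization with low-degree squares is the strategy of Lee et al. (2015). Truncated planted distributions come from pseudo-calibration (Barak et al., 2019; Hopkins et al., 2017). Our first step follows the plan of arXiv:2612.35578, which combines a truncated noise kernel with an approximation theorem for positive factors. Proposition 4 is a statement of that kind for a biased planting operator, and we prove it in full. We use spread as in Frankston, Kahn, Narayanan, and Park (2021), but only for small subsets. The third step adapts the subdivision faces used by Braun et al. (2016) and the sprinkling construction of minors of Fountoulakis, Kühn, and Osthus (2008).

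Section 2 gives the formulations and states the results. Section 3 contains the deterministic polyhedral arguments, and Section 4 applies them to random instances. Section 5 discusses what remains open.

## 2. Problem formulations

With revenues w ≥ 0 and costs c ≥ 0, GISP is the 0–1 program

$$
\begin{aligned}
\max\quad & \sum_{i\in V}w_ix_i-\sum_{ij\in E_2}c_{ij}y_{ij}\\
\text{subject to}\quad & x_i+x_j\le 1 && ij\in E_1,\\
& x_i+x_j-y_{ij}\le 1 && ij\in E_2,\\
& x\in\{0,1\}^V,\quad y\in\{0,1\}^{E_2}.
\end{aligned}\tag{1}
$$

Let P be the convex hull of its feasible solutions, and let n = |V|. If E₂ is empty, P is the stable set polytope STAB(G). We write α(G) for the independence number, **1**_S for the incidence vector of S, and x(W) for the sum of x_i over i ∈ W.

A *semidefinite formulation of size r* of a convex set Q is a representation

$$Q=\{z:\ \Lambda(z,u)\succeq0\text{ for some }u\text{ with }(z,u)\in\mathcal A\},$$

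where 𝒜 is an affine space and Λ is an affine map into the symmetric r × r matrices. The formulation is *linear* if Λ is diagonal, in which case r counts its inequalities. The minimum sizes are denoted by xc_psd(Q) and xc(Q), so xc_psd(Q) ≤ xc(Q). Neither increases under affine images or intersections with affine spaces. A *relaxation* of a 0–1 polytope is a convex subset of the unit cube that contains the polytope.

In a *random instance* with parameters 0 ≤ p₁ ≤ p ≤ 1, each pair of vertices independently belongs to E₁ with probability p₁ and to E₂ with probability p − p₁. Parameters may depend on n. We write "whp" for "with probability tending to one as n → ∞". A *q-random set* contains each vertex independently with probability q. Define

$$
\Phi(p)=\begin{cases}
0 & np\le1,\\
(np-1)^3\,n & 1<np\le2,\\[2pt]
\dfrac{\ln^2(np)}{\ln(1/(1-p))} & np>2,
\end{cases}
$$

with Φ(1) = 0.

**Theorem 1.** *There are absolute constants c₁, C₁ > 0 with the following property. For any 0 ≤ p₁ ≤ p ≤ 1, let p̂ be the point of [p₁, p] closest to 2/n. Then whp the polytope P of a random instance satisfies*

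$$c_1\big(\ln n+\Phi(\hat p)\big)\le\ln \mathrm{xc}_{\rm psd}(P)\le\ln \mathrm{xc}(P)\le C_1\big(\ln n+\Phi(\hat p)\big).$$

The case p₁ = p is the stable set polytope of G(n,p). The lower bound follows from two results on relaxations.

**Theorem 2.** *There is an absolute constant c₀ > 0 with the following property. Put ℓ = ln(np), b = ln(1/(1−p)) and k = ⌊ℓ/(2b)⌋, and suppose that*

$$1\le R\le c_0\sqrt{\ell}\qquad\text{and}\qquad b\le c_0\ell/R .$$

*Then there is q = q(n,p,R) such that whp G = G(n,p) satisfies the following. For every relaxation Q of STAB(G) with xc_psd(Q) ≤ exp(c₀ℓ²/(R²b)), a q-random set W satisfies*

$$R\,\alpha(G[W])<\frac{k}{8000}\le\sup_{x\in Q}x(W)$$

*with probability at least 1 − exp(−c₀ℓ/b).*

**Theorem 3.** *There is an absolute constant c₂ > 0 with the following property. Let p = (1+ε)/n, where 0 < ε ≤ 1 and ε³n → ∞. Then whp G = G(n,p) satisfies the following. For every relaxation Q of STAB(G) with xc_psd(Q) ≤ exp(c₂ε³n), some w ≥ 0 satisfies*

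$$\sup_{x\in Q}w^\top x>(1+c_2\varepsilon^2)\max_{x\in \mathrm{STAB}(G)}w^\top x .$$

By Proposition 1 below, both integrality gaps carry over to relaxations of P, for any edge probability in [p₁, p] that meets the respective hypotheses.

## 3. Polyhedral analysis

### 3.1. Faces and explicit formulations

**Proposition 1.** *Let E₁ ⊆ E′ ⊆ E and G′ = (V,E′). For a relaxation Q of P, let Q′ be the projection onto x of*

$$Q\cap\{y_e=0\text{ for all }e\in E'\cap E_2\}.$$

*Then Q′ is a relaxation of STAB(G′), with equality if Q = P. For every w ≥ 0, there are costs for which the GISP optimum equals the maximum of wᵀx over STAB(G′), while the value of Q is at least the supremum of wᵀx over Q′.*

**Proof.** The feasible solutions of (1) satisfying the additional equations project exactly onto the independent sets of G′. These equations define a face of P, which proves the first assertion.

For the second, give cost max_i w_i to the edges of E′ ∩ E₂ and cost zero to the other removable edges. If both ends of an edge of E′ are selected, dropping one of them does not reduce the net benefit. Hence the two optima agree. Points of Q satisfying the additional equations incur no cost. □

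**Proposition 2.**

*(a) We have xc_psd(P) ≥ √n.*

*(b) If (V,E₁) has I independent sets, then xc(P) ≤ I + 2|E₂|.*

*(c) If each component of G becomes a forest after deleting at most z vertices, then xc(P) = O(2^z n²).*

**Proof.** (a) Since P is bounded, any direction of 𝒜 along which Λ is constant projects to zero. Thus n ≤ dim P ≤ r².

(b) Use a variable λ_S ≥ 0 for each independent set S of (V,E₁), and require

$$\sum_S\lambda_S=1,\qquad x=\sum_S\lambda_S\mathbf 1_S,\qquad \sum_{S\supseteq e}\lambda_S\le y_e\le1\quad(e\in E_2).$$

This describes P because, once S is chosen, the variables y_e with e ⊄ S can be set freely.

(c) The polytope P is the product of the polytopes of the components. In one component, fix the x-variables of the deleted vertices. The remaining constraint matrix consists of the incidence matrix of a forest, extended by unit rows and negative unit columns. It is totally unimodular, so the linear relaxation describes the corresponding face. Combine the at most 2^z faces by disjunctive programming (Balas, 1998). □

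### 3.2. A factorization with small high-order terms

Write ‖X‖_s for the Schatten s-norm, so that ‖X‖₂ is the Frobenius norm. We use the inequality of Birman, Koplienko and Solomyak (see Ando, 1988): for X, Y ⪰ 0, 0 < η ≤ 1 and every Schatten norm,

$$\|X^\eta-Y^\eta\|\le\big\||X-Y|^\eta\big\|.\tag{2}$$

Throughout this subsection, 1 < s ≤ 2, 0 < q < 1 and 0 < θ ≤ q(s−1)/12.

**Proposition 3.** *Let A₀, A₁ ⪰ 0, M = (1−q)A₀ + qA₁ and Δ = A₁^{1/2} − M^{1/2}. Then*

$$\operatorname{tr}(M+\theta\Delta^2)^s\le(1-q)\operatorname{tr}A_0^s+q\operatorname{tr}A_1^s .$$

**Proof.** Let (a_i, e_i) and (m_j, f_j) be orthonormal eigensystems of A₁ and M. Put ω_ij = ⟨e_i, f_j⟩² and

$$\Xi=\sum_{i,j}\omega_{ij}\max(a_i,m_j)^{s-1}\big(\sqrt{a_i}-\sqrt{m_j}\big)^2 .$$

For A ⪰ 0, let β(A) = tr A^s − tr M^s − s·tr(M^{s−1}(A−M)). Expanding in the two eigenbases gives

$$\beta(A_1)=\sum_{i,j}\omega_{ij}\big[a_i^s-m_j^s-s\,m_j^{s-1}(a_i-m_j)\big].$$

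The same expansion for A₀, with the convexity of a ↦ a^s, shows that β(A₀) ≥ 0. For a, m ≥ 0 not both zero, Taylor's formula gives

$$a^s-m^s-s\,m^{s-1}(a-m)\ge\tfrac{s-1}{2}\max(a,m)^{s-2}(a-m)^2\ge\tfrac{s-1}{2}\max(a,m)^{s-1}(\sqrt a-\sqrt m)^2 .$$

Consequently,

$$(1-q)\operatorname{tr}A_0^s+q\operatorname{tr}A_1^s-\operatorname{tr}M^s=(1-q)\beta(A_0)+q\beta(A_1)\ge\tfrac12q(s-1)\,\Xi.\tag{3}$$

On the other hand,

$$
\begin{aligned}
\operatorname{tr}(M+\theta\Delta^2)^s-\operatorname{tr}M^s
&=s\int_0^\theta\operatorname{tr}\big((M+u\Delta^2)^{s-1}\Delta^2\big)\,du\\
&\le s\theta\operatorname{tr}(M^{s-1}\Delta^2)+\theta^s\operatorname{tr}|\Delta|^{2s}.
\end{aligned}\tag{4}
$$

Here we used Hölder's inequality, together with (2) in the form

$$\|(M+u\Delta^2)^{s-1}-M^{s-1}\|_{s/(s-1)}\le u^{s-1}\|\Delta^2\|_s^{s-1}.$$

The first trace on the right of (4) equals Σ ω_ij m_j^{s−1}(√a_i − √m_j)², which is at most Ξ. For the second, apply (2) with η = 1/s and then the mean value theorem:

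$$\operatorname{tr}|\Delta|^{2s}\le\|A_1^{s/2}-M^{s/2}\|_2^2=\sum_{i,j}\omega_{ij}\big(a_i^{s/2}-m_j^{s/2}\big)^2\le s^2\,\Xi .$$

Thus (4) is at most 6θΞ ≤ q(s−1)Ξ/2, and (3) completes the proof. □

Applying this inequality to one vertex at a time yields the factorization that we need.

**Proposition 4.** *Let A assign an r × r positive semidefinite matrix to each subset of V, and let W be q-random. There are matrices g_U (U ⊆ V), with r rows and a common number of columns, such that*

$$\mathbb E\,A(W\cup T)=\sum_{U,U'\subseteq T}g_Ug_{U'}^\top\qquad\text{for every }T\subseteq V,\tag{5}$$

*and the block matrix Y with blocks Y_{U,U′} = θ^{(|U|+|U′|)/2} g_U g_{U′}ᵀ satisfies*

$$\operatorname{tr}Y^s\le\mathbb E\operatorname{tr}A(W)^s.\tag{6}$$

**Proof.** We use induction on |V|, for all r simultaneously. If V is empty, take g_∅ = A(∅)^{1/2}.

Otherwise, fix v ∈ V. For each W′ ⊆ V∖{v}, put A₀ = A(W′) and A₁ = A(W′∪{v}), and define M and Δ as in Proposition 3. Set

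$$C=\begin{pmatrix}M^{1/2}\\ \sqrt\theta\,\Delta\end{pmatrix},\qquad A'(W')=CC^\top .$$

The matrices CCᵀ and CᵀC = M + θΔ² have the same nonzero eigenvalues. For q-random W′, Proposition 3 therefore gives 𝔼 tr A′(W′)^s ≤ 𝔼 tr A(W)^s.

Apply the induction hypothesis to A′, obtaining matrices g′_U with 2r rows. Let g_U be the upper half of g′_U, and let g_{U∪{v}} be θ^{−1/2} times its lower half. The block matrix Y is unchanged up to the order of its indices, so (6) holds.

Finally, put J₀ = (I 0) and J₁ = (I θ^{−1/2}I). Then J₀A′J₀ᵀ = M and J₁A′J₁ᵀ = A₁. Multiplying identity (5) for A′ by J₀ and J₀ᵀ proves (5) for A when v ∉ T. Using J₁ proves it when v ∈ T. □

### 3.3. Relaxations that contain a spread family

For a nonempty set Q ⊆ [0,1]^V, let f(W) = sup_{x∈Q} x(W). Taking a maximizer in the closure of Q shows that

$$0\le f(W)-f(W\setminus\{v\})\le1,\qquad\sum_v\big(f(W)-f(W\setminus\{v\})\big)\le f(W).$$

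Boucheron, Lugosi, and Massart (2000) proved that every function with these properties satisfies, for q-random W and μ = 𝔼f(W),

$$\Pr(f(W)\ge z)\le(e\mu/z)^z\quad(z>\mu),\qquad\Pr(f(W)\le\mu/2)\le e^{-\mu/8}.\tag{7}$$

**Proposition 5.** *Let Q ⊆ [0,1]^V be convex, and let S be a random k-subset of V such that always **1**_S ∈ Q. Let d be an integer with 1 ≤ d ≤ k/8, let t ≥ max{2, ln(en/k)}, and let 0 < q, λ < 1. Suppose that*

$$\Pr(U\subseteq S)\le4^k\Big(\frac{\lambda q}{12t}\Big)^{|U|}\qquad\text{whenever }|U|\le2d.\tag{8}$$

*If xc_psd(Q) + 1 < 10^{−k}λ^{−d/3}, then a q-random set W satisfies f(W) ≥ k/8000 with probability at least 1 − e^{−k/32000}.*

**Proof.** By (7), it suffices to prove that μ > k/4000. Suppose otherwise. Then (7) gives

$$\Pr(f(W)>k/4)\le(e/1000)^{k/4}\le4^{-k}.$$

Call a set *good* if its f-value is at most k/2. Adding a vertex raises f by at most one, and 2d ≤ k/4. Hence

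$$\Pr(W\cup T\text{ is not good})\le4^{-k}\qquad\text{whenever }|T|\le2d.\tag{9}$$

*Step 1: Dual solutions.* Take a smallest formulation of Q and append a constant diagonal entry 1 to Λ. Its size is now r = xc_psd(Q) + 1. For each S in the support, choose a feasible lift (**1**_S, u_S) and put B(S) = Λ(**1**_S, u_S). Restrict Λ to the affine hull of these lifts.

Each B(S) vanishes on the kernel of 𝔼B(S). After restricting to the range of 𝔼B(S) and applying a congruence, we may therefore assume that 𝔼B(S) = I, with all matrices of order at most r. In particular, the barycenter of the lifts is strictly feasible.

Semidefinite duality now gives, for every good set W, a matrix A(W) ⪰ 0 such that

$$\operatorname{tr}\big(A(W)B(S)\big)=k/2-|S\cap W|\qquad\text{for all }S.\tag{10}$$

The appended entry absorbs the nonnegative constant in the dual identity. Averaging over S shows that tr A(W) ≤ k/2. Set A(W) = 0 if W is not good.

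By Markov's inequality, tr B(S) ≤ 2r with probability at least 1/2. From now on we condition S on this event. This at most doubles the bound in (8).

*Step 2: Factorization.* Apply Proposition 4 with s = t/(t−1) and θ = q/(12t). By (6), ‖Y‖_s ≤ k/2. The blocks with |U| ≤ k occupy at most r(en/k)^k coordinates. Hölder's inequality, applied to Y and the projection onto these coordinates, gives

$$\tau:=\sum_{|U|\le k}\theta^{|U|}\|g_U\|_2^2\le\big(r(en/k)^k\big)^{1/t}\,\frac k2\le\frac k2\sqrt r\,e^k.\tag{11}$$

Let h(S) be the sum of g_U over all U ⊆ S with |U| ≤ 2d. Since B(S) ⪰ 0,

$$0\le\operatorname{tr}\big(B(S)h(S)h(S)^\top\big)=\Sigma_1(S)+\Sigma_2(S).\tag{12}$$

Here Σ₁ collects the terms tr(B(S) g_U g_{U′}ᵀ) with |U∪U′| ≤ 2d, and Σ₂ collects the rest. We show that Σ₁ is negative and that Σ₂ is small on average.

*Step 3: The low-order terms.* Möbius inversion of (5) gives

$$\sum_{U\cup U'=J}g_Ug_{U'}^\top=\sum_{T\subseteq J}(-1)^{|J\setminus T|}\,\mathbb E\,A(W\cup T).$$

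Hence

$$\Sigma_1(S)=\sum_{\substack{J\subseteq S\\|J|\le2d}}\ \sum_{T\subseteq J}(-1)^{|J\setminus T|}\,\mathbb E_W\operatorname{tr}\big(A(W\cup T)B(S)\big).$$

By (9) and (10), each expectation differs by at most (k/2)4^{−k} from

$$\psi(T)=k/2-qk-(1-q)|T|.$$

The function ψ is affine in the incidence vector of T, so its alternating sums vanish for |J| ≥ 2. Substituting ψ into the double sum therefore gives ψ(S) = −k/2. There are at most 3^k pairs (T,J), and k ≥ 8. Thus

$$\Sigma_1(S)\le-\frac k2+\frac k2\Big(\frac34\Big)^k\le-\frac{3k}{8}.\tag{13}$$

*Step 4: The high-order terms.* Let H₀(S) be the sum of ‖g_U‖₂² over U ⊆ S with |U| ≤ 2d. Let H₁(S) be the part of this sum with |U| > d. By (8) and the conditioning,

$$\mathbb EH_0\le2\cdot4^k\tau,\qquad\mathbb EH_1\le2\cdot4^k\lambda^d\tau .$$

In each term of Σ₂, one of U and U′ has more than d elements, and the term has absolute value at most 2r‖g_U‖₂‖g_{U′}‖₂. Since S has 2^k subsets, the Cauchy–Schwarz inequality gives

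$$|\Sigma_2(S)|\le4r\,2^k\sqrt{H_0(S)H_1(S)} .$$

Applying Cauchy–Schwarz again, and then (11), we obtain

$$\mathbb E|\Sigma_2(S)|\le8r\,8^k\lambda^{d/2}\tau\le4k\,r^{3/2}(8e)^k\lambda^{d/2}.$$

By (12) and (13), the left side is at least 3k/8. As k ≥ 8, it follows that

$$r^{3/2}\ge\tfrac3{32}(8e)^{-k}\lambda^{-d/2}\ge30^{-k}\lambda^{-d/2}.$$

Hence r ≥ 10^{−k}λ^{−d/3}, contrary to the hypothesis. □

## 4. Random instances

### 4.1. Large average degree

**Proof of Theorem 2.** Put D = np. The hypotheses imply ℓ ≥ c₀^{−2} and ℓ/(Rb) ≥ 1/c₀. Both quantities are thus as large as we need when c₀ is small.

Since b ≥ p, we have k/n ≤ ℓ/(2D). We also have n/k ≤ 2D. This is immediate if p > 1/2, and follows from b ≤ 2p otherwise. Thus t = 2ℓ satisfies t ≥ ln(en/k). Define

$$d=\Big\lfloor\frac{k}{10^5R}\Big\rfloor,\qquad q=\frac kn\,e^{3bd},\qquad\lambda=e^{-bd}.$$

Then q < 1 and d ≥ ℓ/(10⁶Rb) ≥ 1. Using R ≤ c₀√ℓ, we get

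$$bd\ge\frac{\sqrt\ell}{10^6c_0},\qquad bd^2\ge\frac{\ell^2}{10^{12}R^2b}\ge\frac{k}{10^{12}c_0^2}.\tag{14}$$

For sufficiently small c₀, this gives

$$e^{bd/2}\ge10^6\ell,\qquad bd^2\ge100k,\qquad \frac{c_0\ell^2}{R^2b}\le\frac{bd^2}{4}.\tag{15}$$

Moreover, bd² → ∞. Indeed, bd² ≥ max{k, √ℓ} by (14), and 2ke^ℓ ≥ n.

*The independent k-sets are spread.* For a set U of size i < k, the number of vertices outside U with no neighbor in U is binomial with mean (n−i)e^{−bi}. Here n − i ≥ 0.9n and e^{−bi} ≥ D^{−1/2}. By Chernoff's bounds, this number lies between ne^{−bi}/2 and 2ne^{−bi}, except with probability 2exp(−n/(20√D)).

There are at most (en/k)^k ≤ exp(nℓ²/D) such sets U. Since D is large and at most n, whp the estimate holds for all of them.

On this event, let S be a uniformly random independent k-set. Counting one vertex at a time, the number of independent k-sets is at least

$$\frac{2^{-k}}{k!}\prod_{i=0}^{k-1}ne^{-bi}.$$

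The number containing a given set U of size j is at most

$$\frac{2^{k}}{(k-j)!}\prod_{i=j}^{k-1}ne^{-bi}.$$

For j ≤ 2d, these bounds and (15) give

$$\Pr(U\subseteq S)\le4^k\Big(\frac kn\Big)^je^{bj^2/2}\le4^k\big(qe^{-2bd}\big)^j\le4^k\Big(\frac{\lambda q}{12t}\Big)^j .$$

This is (8). By (15), a relaxation of the size allowed in the theorem satisfies

$$\mathrm{xc}_{\rm psd}(Q)+1\le e^{bd^2/4}+1<10^{-k}\lambda^{-d/3}.$$

Proposition 5 therefore applies to every such Q.

*The set W has no large independent subset.* Let j = 8d + 1, so that k/j ≤ 10⁵R. Taking the expectation over both G and W, the number of independent j-subsets of W has mean

$$\binom nj q^je^{-bj(j-1)/2}\le\Big(\frac{ek}{j}\,e^{-bd}\Big)^j\le e^{-bdj/2}\le e^{-4bd^2}.$$

By Markov's inequality, whp G satisfies Pr_W(α(G[W]) > 8d) ≤ e^{−2bd²}.

Since 8dR < k/8000, both inequalities of the theorem hold except with probability e^{−k/32000} + e^{−2bd²}. For small c₀, this is at most exp(−c₀ℓ/b). □

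### 4.2. Average degree close to one

Fix an integer D₀ ≥ exp(4/c₀²). Then Theorem 2 applies to G(N, D₀/N) with R = 2 for all large N.

Let H be a graph on {1,…,N}. A *tree model* of H in G is a family of disjoint trees T₁,…,T_N in G, each with its two color classes labeled + and −, such that:

- every other edge of G on the vertices of these trees joins the + classes of two different trees; and
- there is such an edge between T_i and T_j exactly when ij ∈ E(H).

**Proposition 6.** *Suppose that G contains a tree model of H whose trees have m edges in total, and let Q be a relaxation of STAB(G). Then STAB(H) has a relaxation Q′ with xc_psd(Q′) ≤ xc_psd(Q) and the following property. For every W ⊆ V(H), there is w ≥ 0 with*

$$\max_{x\in\mathrm{STAB}(G)}w^\top x\le m+\alpha(H[W]),\qquad\sup_{x\in Q}w^\top x\ge m+\sup_{\xi\in Q'}\xi(W).$$

**Proof.** For ξ ∈ ℝ^N, let x^ξ equal ξ_i on the + class of T_i, equal 1 − ξ_i on its − class, and vanish outside the trees. Put Q′ = {ξ : x^ξ ∈ Q}. Independent sets of H map to independent sets of G, so Q′ is a relaxation of STAB(H). Its size is no larger than that of Q.

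Choose a root v_i in the + class of each tree, and define w by

$$w^\top x=\sum_{i=1}^N\ \sum_{uv\in E(T_i)}(x_u+x_v)+\sum_{i\in W}x_{v_i}.$$

Then wᵀx^ξ = m + ξ(W), which proves the second inequality.

An independent set of G gains at most |E(T_i)| + 1 from T_i. Equality requires that i ∈ W and that the set contain v_i and meet every edge of T_i. In that case it contains the whole + class. The indices attaining equality are therefore independent in H[W], which proves the first inequality. □

**Proposition 7.** *Let p = (1+ε)/n, where 0 < ε ≤ 1 and ε³n → ∞. For some N = Θ(ε³n), the graphs G = G(n,p) and H = G(N, D₀/N) can be coupled so that whp G contains a tree model of H with O(N/ε²) tree edges. The implied constants are absolute.*

**Proof.** Split V into V₁ and V₂, with |V₁| = n₁ = ⌊1/p⌋. Then n₁ ≥ n/2 − 1 and |V₂| ≥ εn/2. For a large constant K, put

$$L=\lceil K/\varepsilon^2\rceil,\qquad N=\Big\lfloor\frac{n}{1000L^{3/2}}\Big\rfloor .$$

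Thus L = o(n^{2/3}) and N → ∞. We find the trees in the critical random graph G[V₁] and join them through V₂.

*Finding the trees.* Uniformly for 4L ≤ j ≤ 8L, the expected number of tree components of G[V₁] with j vertices is

$$\binom{n_1}{j}j^{j-2}p^{j-1}(1-p)^{j(n_1-j)+\binom j2-j+1}=(1+o(1))\,n_1\frac{j^{j-2}e^{-j}}{j!}\ge\frac{n}{6j^{5/2}}.$$

Here we used n₁p = 1 − O(1/n). The terms ±j²/(2n₁) in the exponent cancel, and the remaining error is O(j/n + j³/n²).

The complete bipartite graph K_{a,j−a} has a^{j−a−1}(j−a)^{a−1} spanning trees. For a < j/4, the number of labeled j-vertex trees with a color class of size a is therefore at most

$$\binom ja a^{j-a-1}(j-a)^{a-1}\le j^j\Big(\frac{a}{j-a}\Big)^{j-2a}\le j^j3^{-j/2}.$$

For large K, at least half of the j^{j−2} trees thus have both color classes of size at least L. Let Z count the tree components of G[V₁] that have this property and between 4L and 8L vertices. Summing over j gives 𝔼Z ≥ n/(600L^{3/2}).

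For component sizes j and j′, the expected number of ordered pairs of distinct such components is at most the product of the two expectations, multiplied by

$$(1-j/n_1)^{j'}(1-p)^{-jj'}\le1+o(1).$$

Hence 𝔼Z(Z−1) ≤ (1+o(1))(𝔼Z)², and Chebyshev's inequality gives Z ≥ N whp.

Condition on G[V₁], and select N of these trees, T₁,…,T_N. Their union F has at most 8LN ≤ n/100 vertices. Label the color classes of each T_i by + and −, and choose subsets A_i⁺ and A_i⁻ of these classes, each of size L.

*Joining the trees.* For i ≠ j, call u ∈ V₂ a *connector of type (i,j)* if it has exactly two neighbors in F, one in A_i⁻ and one in A_j⁺. The vertices of V₂ are connectors independently, each with probability

$$N(N-1)L^2p^2(1-p)^{|F|-2}\ge\frac{N^2L^2}{2n^2}.$$

The expected number of connectors is at least εN²L²/(4n) ≥ N√K/8000. Choose K so that this is at least 10D₀N. Then whp there are at least 5D₀N connectors.

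Conditionally on the set of connectors, their types are independent and uniform, and they are independent of G[V₂]. Consider the first 5D₀N connectors in a fixed order of V₂. Since np ≤ 2, whp they induce a graph of average degree at most 4. By Turán's theorem, D₀N of them are pairwise nonadjacent. We choose these without looking at their types.

Draw an independent Poisson variable ν with mean

$$-\binom N2\ln(1-D_0/N)=(1/2+o(1))D_0N .$$

Let H be the simple graph whose edges are the unordered pairs underlying the first ν types. If too few connectors are available, complete the sequence with fresh independent types. Each pair is sampled a Poisson number of times, independently of the other pairs, so H has distribution G(N, D₀/N). Whp ν ≤ D₀N and no fresh types are needed.

Attach each of the ν connectors, say of type (i,j), to T_i as a leaf. It joins the + class of T_i, and its other edge to F ends in the + class of T_j. The original trees are components of G[V₁], and the chosen connectors are pairwise nonadjacent. Hence the extended trees form a tree model of H. They have at most (8L + D₀)N edges. □

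**Proof of Theorem 3.** Take H and its tree model from Proposition 7, and take Q′ from Proposition 6. Apply Theorem 2 to H with R = 2. For this graph, both k and ℓ²/b have order N = Θ(ε³n). If c₂ is small enough, Q′ meets the size condition, so some W satisfies

$$\sup_{\xi\in Q'}\xi(W)-\alpha(H[W])\ge k/16000=\Omega(N).$$

Proposition 6 gives revenues for which Q exceeds the optimum by Ω(N), while the optimum is O(N/ε²). □

### 4.3. All densities

**Proof of Theorem 1.** By passing to subsequences, we may assume that the same case below applies for all n.

*Lower bound.* Retain each removable edge independently with probability (p̂ − p₁)/(p − p₁), and retain all of E₁. If p = p₁, there is nothing to choose. The resulting graph G′ has distribution G(n, p̂), and Proposition 1 gives xc_psd(P) ≥ xc_psd(STAB(G′)).

By Proposition 2(a), we may assume that Φ(p̂) > (ln n)/c₀, and it suffices to prove that ln xc_psd(STAB(G′)) = Ω(Φ(p̂)). We apply Theorems 2 and 3 to the stable set polytope itself, which has no integrality gap.

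- If 1 < np̂ ≤ 2, Theorem 3 gives the bound.
- If 2 < np̂ ≤ D₀, take the subgraph induced by ⌊2/p̂⌋ fixed vertices. Its stable set polytope is a face of STAB(G′). Theorem 3, with ε = 1 − o(1), gives the lower bound Ω(n). This suffices because Φ(p̂) ≤ n.
- If np̂ > D₀, define ℓ and b using p̂. Then ℓ²/b > (ln n)/c₀ ≥ ℓ/c₀, so b < c₀ℓ. Theorem 2 with R = 1 gives the bound.

*Upper bound when p ≤ 2/n.* Here p̂ = p. Put

$$\varepsilon=\max\{np-1,\ (\ln n/n)^{1/3}\}.$$

We use a classical fact: if 0 < ε ≤ 1 and ε³n → ∞, then whp every component of G(n, (1+ε)/n) has at most O(ε³n) more edges than vertices (Erdős & Rényi, 1960; Łuczak, 1990; see Janson, Łuczak, & Ruciński, 2000, Chapter 5).

We may regard G as a subgraph of this random graph. Each component of G then becomes a forest after deleting O(ln n + Φ(p)) vertices, and Proposition 2(c) applies.

*Upper bound when p₁ ≤ 2/n < p.* Here Φ(p̂) = n. Apply Proposition 2(b) with I ≤ 2ⁿ.

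*Upper bound when p₁ > 2/n.* Here p̂ = p₁. If p₁ = 1, then I = n + 1. Otherwise, define ℓ and b using p₁. For j ≥ 2, the expected number of independent j-sets of (V,E₁) is at most

$$\exp\Big(j\ell+j\ln\frac{e}{jp_1}-\frac{bj^2}{4}\Big)\le\exp\Big(\frac{\ell^2}{b}+\frac1{p_1}\Big).$$

Since 1/p₁ ≤ 2 + 2/b and ℓ ≥ ln 2, Markov's inequality gives ln I = O(ln n + ℓ²/b) whp. Proposition 2(b) completes the proof. □

## 5. Conclusions

Two elementary formulations are optimal for random GISP instances, up to a constant factor in the logarithm of their size. One lists the independent sets of the non-removable graph. The other enumerates, in each component, the decisions on a set of vertices that meets every cycle. No choice of valid inequalities, auxiliary variables or semidefinite constraints reduces the size below a fixed positive power of the better of the two.

In particular, polynomial-size exact formulations exist only at the two ends of the parameter range. Either np ≤ 1 + O((ln n/n)^{1/3}), or the non-removable graph is almost complete, with 1 − p₁ ≤ n^{−Ω(1)}. The largest formulations, of size 2^{Θ(n)}, are needed whenever np₁ is bounded and np is at least a constant greater than one.

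These results are asymptotic, and the constants in our proofs are too poor to give useful bounds for instances with a few hundred vertices. They also concern formulations fixed before the revenues and costs are known. We have not determined the leading constant in the exponent. Nor do our arguments cover branch-and-cut trees that adapt to the objective, whose size near the threshold np = 1 is a natural next question.
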